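\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered,algosection]{algorithm2e}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\bbG}{\mathbb{G}}
\newcommand{\Regret}{\mathrm{Regret}}

\title{Learning against Non-credible Auctions from the Lowest Price}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a non-credible second-price auction, a winner who bids $b_t$ against a highest competing bid $d_t$ pays $p_t=\alpha_0d_t+(1-\alpha_0)b_t$. The main theorem of Wang et al.\ (2023) concerns a bidder who sees every price but knows neither $\alpha_0$ nor the distribution of $d_t$. It gives an $\widetilde O(\sqrt T)$ regret bound under regularity assumptions, by way of two nested maximum likelihood estimators, together with an $\Omega(\sqrt T)$ lower bound. This paper gives a short proof of that theorem. The bidder estimates $\alpha_0$ by one minus the lowest price she sees while bidding $1$, and afterwards best-responds to an empirical distribution. The only outside tool is the Dvoretzky--Kiefer--Wolfowitz inequality. The regret is $O(\sqrt T)$, uniformly over $\alpha_0\in(0,1]$ and without log-concavity. The same estimator also yields $\widetilde O(\sqrt T)$ regret under bandit feedback, which answers a question of Wang et al.
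\end{abstract}

\section{Introduction}

Online advertisers buy impressions in repeated auctions, and they rarely see the bids of their rivals. In a second-price auction they must therefore take the price on trust. A seller can abuse this trust by reporting a higher runner-up bid than he received, a weakness already known to \citet{vickrey}. In the terminology of \citet{akbarpour}, the format is not \emph{credible}.

\citet{wang} turned this observation into a learning problem. Their seller charges a fixed convex combination of the winning bid and the highest competing bid. The weight $\alpha_0$ on the latter is his credibility, and the competing bids follow a distribution $G$. We take as their main theorem the one for which they develop the most machinery, Theorem~5.6, in which $\alpha_0$ and $G$ are both unknown and all prices are observed.

The obstacle is a circularity. Recovering competing bids from prices requires $\alpha_0$, while fitting $\alpha_0$ to prices seems to require $G$. Wang et al.\ address it by fitting a log-concave density for every candidate credibility and maximizing a second likelihood over the candidates, once per episode.

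We observe that their hypotheses already break the circle. Competing bids are nonnegative, and their density is bounded below near zero. The prices offered to a bid of $1$ are thus at least $1-\alpha_0$, and the lowest of $n$ such prices comes within $O(1/n)$ of this floor. So $\sqrt T$ rounds determine $\alpha_0$ to accuracy $O(1/\sqrt T)$ with no estimate of $G$, and that accuracy suffices for the whole horizon.

\subsection{Main Contributions}

Our main contribution is a proof of both bounds in Theorem~5.6 of \citet{wang}. Two extensions follow it and are not needed for it. Table~\ref{tab:summary} compares the guarantees.
\begin{itemize}
\item For unknown $\alpha_0$, unknown $G$ and full feedback, we prove $O(\sqrt T)$ regret under weaker assumptions (Theorem~\ref{thm:main}). The argument consists of one algebraic identity, the mean of a sample minimum, and the uniform convergence of an empirical distribution function. It needs no density estimator, likelihood, curvature bound or episode schedule.
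\item For unknown $G$ and bandit feedback, we prove $\widetilde O(\sqrt T)$ regret with the same estimator (Theorem~\ref{thm:bandit}). Whether this is possible is asked in the conclusion of \citet{wang}. The proof also covers the upper bound in their Theorem~3.1(3), where $\alpha_0$ is known.
\item For known $G$, we improve the $O(\log^2T)$ bound in their Theorem~4.3 to $O(\log T)$, again without log-concavity (Theorem~\ref{thm:knownG}).
\end{itemize}

\begin{table}[ht]
\centering
\caption{Result Summary.}
\label{tab:summary}
\small
\begin{tabular}{cccccc}
\toprule
$\alpha_0$ & $G$ & Feedback & \citet{wang} & This paper & Theorem\\
\midrule
Unknown, positive & Unknown & Full & $\widetilde O(\sqrt T)$, $\Omega(\sqrt T)$ & $O(\sqrt T)$, $\Omega(\sqrt T)$ & \ref{thm:main}$^\dagger$\\
Unknown, positive & Unknown & Bandit & $\widetilde O(T^{2/3})$ & $\widetilde O(\sqrt T)$ & \ref{thm:bandit}(1)$^\dagger$\\
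Known, positive & Unknown & Bandit & $\widetilde O(\sqrt T)$ & $O(\sqrt{T\log T})$ & \ref{thm:bandit}(2)\\
Unknown & Known & Bandit & $O(\log^2T)$ & $O(\log T)$ & \ref{thm:knownG}$^\dagger$\\
\bottomrule
\end{tabular}

\medskip
$^\dagger$ These upper bounds use conditions on $G$. The earlier $\widetilde O(T^{2/3})$ bound uses none and allows $\alpha_0=0$.
\end{table}

\subsection{Related Work}

\textbf{Credibility in auctions.} \citet{rothkopf} and \citet{porter} analyzed cheating sellers in equilibrium, and \citet{akbarpour} formalized credibility. The closest work to ours is \citet{wang}, and we know of no other proof of their theorem. We keep their model, their reward formula and their opening phase of $\sqrt T$ bids equal to $1$. Their Appendix~C also contains the idea of trapping a perturbed empirical distribution function between two shifts of the true one. More recently, \citet{foscari} studied first-price auctions in which shill bids corrupt the feedback but leave payments unchanged.

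\textbf{Learning to bid.} The proof of Wang et al.\ adapts the method of \citet{badanidiyuru} and relies on the log-concave estimator of \citet{dumbgen}. When competing bids can be observed, it is standard to build the bidding rule on their empirical distribution; see \citet{balseiro,han,achddou} for first-price auctions under several kinds of feedback. Our bandit extension borrows the key idea of \citet{han}: optimal bids are monotone in the value, so a round can reuse the data of all earlier rounds whose values lie on one side of its own. Our lower bound uses Le Cam's two-point method \citep{tsybakov}. It follows Lemma~3.5 of Wang et al., with an instance that needs less algebra.

\textbf{Estimation from extreme observations.} It is classical that an endpoint of a distribution can be estimated at rate $1/n$ if the density does not vanish there. \citet{donald} use this fact in structural econometrics, with auctions as an application. What we add is that the credibility is such an endpoint parameter, and that this fact decouples the learning problem.

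\section{Problem Formulation}
\label{sec:model}

We use the model of \citet{wang}. In round $t=1,\dots,T$, the bidder learns her value $v_t\in[0,1]$ and chooses a bid $b_t\ge0$. The highest competing bid is $d_t\ge0$, and it need not be bounded. The values are i.i.d.\ from an unknown distribution. The $d_t$ are i.i.d.\ with distribution function $G$ and are independent of the values. For a fixed $\alpha_0\in[0,1]$, the price, allocation and cost are
\[
p_t=\alpha_0d_t+(1-\alpha_0)b_t,\qquad x_t=\I\{d_t\le b_t\},\qquad c_t=x_tp_t,
\]
and the reward is $x_tv_t-c_t$.

\paragraph{Information structure.} A round reveals $(x_t,p_t)$ under \emph{full feedback} and $(x_t,c_t)$ under \emph{bandit feedback}. A strategy chooses $b_t$, possibly at random, from $T$, $v_t$ and the past observations.

\paragraph{Bidding strategy and regret.} For $\alpha\in[0,1]$ and a nondecreasing right-continuous function $H$ with values in $[0,1]$, put
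\[
r(v,b;\alpha,H)=(v-b)H(b)+\alpha\int_0^bH(y)\,dy .
\]
The reward of bid $b$ at value $v$ equals $(v-b)\I\{d_t\le b\}+\alpha_0(b-d_t)^+$, so its mean is $r(v,b):=r(v,b;\alpha_0,G)$. Overbidding never helps, since for $b>v$,
\[
r(v,b)-r(v,v)=\int_v^b\big(\alpha_0G(y)-G(b)\big)\,dy\le0 .
\]
On $[0,v]$, each function $r(v,\cdot\,;\alpha,H)$ is upper semicontinuous. It therefore attains its maximum and has compact superlevel sets. Let $b^*(v)$ be the largest maximizer of $r(v,\cdot)$ in $[0,v]$. The regret against a bidder who knows $\alpha_0$ and $G$ is
\[
\Regret=\E\sum_{t=1}^T\ell(v_t,b_t),\qquad \ell(v,b):=r(v,b^*(v))-r(v,b).
\]
From $r(v,b^*(v))\le v$ and $r(v,b)\ge\min\{0,v-b\}$ we get $0\le\ell(v,b)\le\max\{v,b\}$.

We quote one result, the Dvoretzky--Kiefer--Wolfowitz inequality.

\begin{lemma}[\citealp{dkw,massart}]
\label{lem:dkw}
Let $\bbG$ be the empirical distribution function of $k$ i.i.d.\ samples from any distribution function $G$, and let $D=\sup_y|\bbG(y)-G(y)|$. Then $\Prob(D>u)\le2e^{-2ku^2}$ for all $u>0$. Integrating over $u$ gives $\E D\le\sqrt{\pi/(2k)}$.
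\end{lemma}

\section{Learning with Unknown $\alpha$ and Unknown $G$}
\label{sec:main}

This section treats full feedback, and Appendix~\ref{app:main} contains its proofs.

Theorem~5.6 of \citet{wang} supposes that $\alpha_0\ge\underline\alpha$ for a constant $\underline\alpha>0$. For the upper bound, it further supposes that $G$ is twice differentiable and has a log-concave density $g$, with $B_1<g<B_2$ and $|g'|\le B_3$ on $[0,1+W]$ for positive constants $B_1,B_2,B_3,W$.\footnote{The printed statement says ``known distribution $G$''. Its section title, algorithm and summary table show that unknown $G$ is meant, and that is the version we prove.} We need only $\alpha_0>0$ and the following consequence of the bounds on $g$.

\begin{assumption}
\label{asm:G}
For some constants $B_1,B_2>0$, (a) $G(y)\ge B_1y$ for all $y\in[0,1]$, and (b) $G$ is $B_2$-Lipschitz on $[0,1]$.
\end{assumption}

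\begin{algorithm}[ht]
\caption{Lowest-price bidding under full feedback}
\label{alg:main}
\DontPrintSemicolon
\KwIn{Horizon $T$.}
Bid $1$ in the first $n=\lceil\sqrt T\rceil$ rounds, and set $\hat\alpha=1-\min\{1,p_1,\dots,p_n\}$.\;
\For{$t=n+1,\dots,T$}{
Let $\displaystyle\hat G_t(y)=\frac1{t-1}\sum_{s<t}\I\{p_s\le\hat\alpha y+(1-\hat\alpha)b_s\}$.\;
Bid the largest maximizer $b_t$ of $\hat r_t(b):=r(v_t,b;\hat\alpha,\hat G_t)$ over $b\in[0,v_t]$.\;
}
\end{algorithm}

Algorithm~\ref{alg:main} estimates the credibility once and uses none of the constants above. To guess whether $d_s\le y$, it compares the observed price with the price that a competing bid $y$ would have produced under credibility $\hat\alpha$. The next lemma shows that a single small number governs the errors in both steps.

\begin{lemma}
\label{lem:key}
Let $\alpha_0>0$ and $m=\min\{1,d_1,\dots,d_n\}$. Then $\hat\alpha=\alpha_0(1-m)$, and for every round $s$ and every $y$,
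\begin{equation}
\label{eq:key}
p_s\le\hat\alpha y+(1-\hat\alpha)b_s\quad\Longleftrightarrow\quad d_s\le(1-m)y+mb_s .
\end{equation}
\end{lemma}

The unknown $\alpha_0$ has cancelled from the right side of \eqref{eq:key}. The bidder tests the true competing bid against a threshold that is off by at most $m$, however her bids depend on the past. Since $\E m=O(1/n)$, she does nearly as well as if she saw the competing bids.

\begin{theorem}
\label{thm:main}
Consider repeated non-credible second-price auctions with unknown $\alpha_0\in(0,1]$, unknown $G$ and full feedback. For every $T\ge1$:
\begin{enumerate}
\item[(1)] if Assumption~\ref{asm:G} holds, then Algorithm~\ref{alg:main} satisfies
\[
\Regret\le\Big(8+\frac{2(1+B_2)}{B_1}\Big)\sqrt T;
\]
\item[(2)] for every strategy, even one that is told $\alpha_0$, there is a $G$ with $G(0)\ge1/4$ such that, with $v_t\equiv1$,
\[
\Regret\ge\frac3{64}(1-\alpha_0)\sqrt T .
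\]
\end{enumerate}
\end{theorem}

This implies Theorem~5.6 of \citet{wang}. Part (1) supplies an algorithm with the required guarantee; we do not analyze their particular algorithm. Part (2) with $\alpha_0=\underline\alpha$ gives the $\Omega(\sqrt T)$ bound whenever $\underline\alpha<1$. (If $\underline\alpha=1$, truthful bidding has zero regret.) As in their theorem, the regularity of $G$ is a hypothesis of the upper bound only, and their hard instances, like ours, are two-point distributions.

\section{Learning with Bandit Feedback}
\label{sec:bandit}

Low prices occur in rounds that the bidder wins, so our estimator is also available under bandit feedback. The algorithms and proofs for this section are in Appendix~\ref{app:bandit}.

\paragraph{Unknown $G$.} The test \eqref{eq:key} can now be carried out for $y\le b_s$. Following \citet{han}, we keep every bid at or above the optimal one, so that all past rounds with higher values remain informative. Adding a small margin to each bid removes the need for Assumption~\ref{asm:G}(b).

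\begin{theorem}
\label{thm:bandit}
Let $\alpha_0\in(0,1]$ and $T\ge2$. With unknown $G$ and bandit feedback:
\begin{enumerate}
\item[(1)] if $\alpha_0$ is unknown and Assumption~\ref{asm:G}(a) holds, then Algorithm~\ref{alg:bandit} has regret $O(\sqrt T\log^2T)$, with a constant depending only on $B_1$;
\item[(2)] if $\alpha_0$ is known, then for every $G$ it has regret at most $16\sqrt{T\log(2T^2)}+2$.
\end{enumerate}
\end{theorem}

The hard instances of Theorem~\ref{thm:main}(2) satisfy Assumption~\ref{asm:G}(a) with $B_1=1/4$. Hence, over $\alpha_0\in(0,1]$ and this one class of distributions, the minimax regret is $\widetilde\Theta(\sqrt T)$ under either kind of feedback.

\paragraph{Known $G$.} Here no opening phase is needed. The bidder tracks the lowest ratio of price to bid and acts greedily.

\begin{theorem}
\label{thm:knownG}
Let $\alpha_0\in[0,1]$ be unknown. Suppose that $G$ is known and has a density $g$ that is continuous on $[0,1]$, with $0<B_1\le g\le B_2$ there. Under bandit feedback, some strategy has regret at most $2(B_1+B_2)B_1^{-2}\log(1+T)$.
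\end{theorem}

\section{Conclusion}

Under the assumptions of \citet{wang}, the lowest price reveals the seller's credibility quickly enough that the two unknowns can be learned one after the other. Our estimator depends on competing bids having enough mass near zero. We have not determined the optimal regret for unknown $\alpha_0>0$ when this condition fails, nor when the credibility changes over time.

\appendix

\section{Missing Proofs of Section~\ref{sec:main}}
\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
In every round, $p_s-b_s=\alpha_0(d_s-b_s)$. For $s\le n$ this reads $1-p_s=\alpha_0(1-d_s)$, so $\hat\alpha=\alpha_0(1-m)$. The left side of \eqref{eq:key} therefore says that $\alpha_0(d_s-b_s)\le\alpha_0(1-m)(y-b_s)$. Divide by $\alpha_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
Fix $t>n$. Let $\bbG_t$ be the empirical distribution function of $d_1,\dots,d_{t-1}$, and let $D_t=\sup_y|\bbG_t(y)-G(y)|$. All bids lie in $[0,1]$, and so does $m$. Hence \eqref{eq:key} gives
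\[
\bbG_t\big((1-m)y\big)\le\hat G_t(y)\le\bbG_t\big((1-m)y+m\big).
\]
For $y\in[0,1]$, both arguments of $\bbG_t$ lie in $[0,1]$ and within $m$ of $y$. By Assumption~\ref{asm:G}(b), it follows that $|\hat G_t-G|\le D_t+B_2m$ on $[0,1]$. For every $b\in[0,v_t]$ we then have
\[
|\hat r_t(b)-r(v_t,b)|\le(v_t-b+\hat\alpha b)(D_t+B_2m)+|\hat\alpha-\alpha_0|\le D_t+(1+B_2)m .
\]
Since $b_t$ maximizes $\hat r_t$ over $[0,v_t]$, which contains $b^*(v_t)$,
\[
\ell(v_t,b_t)\le2D_t+2(1+B_2)m .
\]

So far everything holds for each realization. We now take expectations. Lemma~\ref{lem:dkw} bounds $\E D_t$, and Assumption~\ref{asm:G}(a) gives
\[
\E m=\int_0^1(1-G(y))^n\,dy\le\int_0^\infty e^{-nB_1y}\,dy=\frac1{B_1n}.
\]
Each of the first $n$ rounds loses at most $1$. Using $\sqrt T\le n\le2\sqrt T$, $\sum_{k\le T}k^{-1/2}\le2\sqrt T$ and $\sqrt{8\pi}<6$, we conclude that
\[
\Regret\le n+2\sum_{k=1}^{T}\sqrt{\frac\pi{2k}}+\frac{2(1+B_2)T}{B_1n}\le\Big(8+\frac{2(1+B_2)}{B_1}\Big)\sqrt T.\qedhere
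\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
Let $h=1/(2-\alpha_0)\le1$. Let $d_t=0$ with probability $q$ and $d_t=h$ otherwise, and write $R_q(b)$ for the expected reward of bid $b$ at value $1$. This is affine in $q$. As a function of $b$ it is nonincreasing on $[0,h)$ and on $[h,\infty)$, with
\[
R_q(0)=q,\qquad R_q(h)=1-h+\alpha_0hq=\tfrac12+\alpha_0h\big(q-\tfrac12\big).
\]
In particular $R_{1/2}\le\frac12$ everywhere. Take the two instances $q_\pm=\frac12\pm\Delta$ with $\Delta=1/(4\sqrt T)$, and note that $q_\pm\ge\frac14$. Their one-round losses satisfy, for every $b\ge0$,
\begin{equation}
\label{eq:sep}
\ell_+(b)+\ell_-(b)\ge R_{q_+}(0)+R_{q_-}(h)-2R_{1/2}(b)\ge(1-\alpha_0)\Delta .
\end{equation}

Let $P_\pm$ be the two laws of $(d_1,\dots,d_T)$ on $\{0,h\}^T$. Given this sequence, the bids have the same conditional law in both instances. Losses are nonnegative, so \eqref{eq:sep} yields
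\[
\Regret_++\Regret_-\ge(1-\alpha_0)\Delta T\sum\min\{P_+,P_-\},
\]
where the sum runs over $\{0,h\}^T$. By Cauchy--Schwarz and $\sum\max\{P_+,P_-\}\le2$,
\[
2\sum\min\{P_+,P_-\}\ge\Big(\sum\sqrt{P_+P_-}\Big)^2=(1-4\Delta^2)^T\ge1-4T\Delta^2=\tfrac34 .
\]
One of the two regrets is therefore at least $\frac3{16}(1-\alpha_0)\Delta T=\frac3{64}(1-\alpha_0)\sqrt T$.
\end{proof}

\section{Missing Algorithms and Proofs of Section~\ref{sec:bandit}}
\label{app:bandit}

\begin{algorithm}[ht]
\caption{Lowest-price bidding under bandit feedback}
\label{alg:bandit}
\DontPrintSemicolon
\KwIn{Horizon $T$. Write $L=\log(2T^2)$.}
If $\alpha_0$ is known, set $n=\eta=0$ and $\hat\alpha=\alpha_0$.\;
Otherwise set $n=\min\{T,\lceil\sqrt T\log^2T\rceil\}$ and $\eta=T^{-1/2}$, bid $1$ in the first $n$ rounds, and set $\hat\alpha=\max_{s\le n}(x_s-c_s)$.\;
\For{$t=n+1,\dots,T$}{
Let $S_t=\{s<t:v_s\ge v_t\}$, $N_t=|S_t|$, $w_t=\sqrt{L/(N_t+1)}$ and $\varepsilon_t=w_t+\eta$.\;
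If $N_t=0$, bid $1$ and go to the next round.\;
Let $u_t=\min\{v_t,\min_{s\in S_t}b_s\}$, and on $[0,u_t]$ define
\[
\hat G_t(y)=\frac1{N_t}\sum_{s\in S_t}x_s\,\I\{c_s\le\hat\alpha y+(1-\hat\alpha)b_s\},\qquad\hat r_t(a)=r(v_t,a;\hat\alpha,\hat G_t).
\]\;
Let $a_t$ be the largest $a\in[0,u_t]$ with $\hat r_t(a)\ge\max_{[0,u_t]}\hat r_t-2\varepsilon_t$. Bid $b_t=a_t+\eta$.\;
}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:bandit}]
We may assume $n<T$, since otherwise the regret is at most $n$. In case (1), $x_s-c_s=(1-p_s)^+$ for $s\le n$, so $\hat\alpha$ is the estimator of Lemma~\ref{lem:key}, whose proof works for any $n\ge1$. In case (2), the conclusions of that lemma hold with $m=0$. All bids are at most $2$.

We first recall why $b^*$ is nondecreasing, with the argument of \citet{han} and \citet{wang}. If $v<v'$, then $r(v',b)=r(v,b)+(v'-v)G(b)$. Over $b\in[0,b^*(v)]$, both terms on the right are maximized at $b^*(v)$. Hence $b^*(v')\ge b^*(v)$.

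Let $\bbG_t$ now be the empirical distribution function of $(d_s)_{s\in S_t}$. Let $\mathcal E$ be the event that $m\le\eta/2$ and that $\sup_y|\bbG_t(y)-G(y)|\le w_t$ for all $t>n$ with $N_t\ge1$. The sets $S_t$ depend only on the values, and $2N_tw_t^2\ge L$ when $N_t\ge1$. Applying Lemma~\ref{lem:dkw} conditionally on the values gives
\[
\Prob(\mathcal E^c)\le1/T+\Prob(m>\eta/2).
\]

Assume that $\mathcal E$ holds, and take $t>n$ with $N_t\ge1$. For $s\in S_t$ and $y\in[0,u_t]$, the threshold $y+m(b_s-y)$ in \eqref{eq:key} lies in $[y,y+\eta]$. It is also at most $b_s$, so the event in \eqref{eq:key} forces $x_s=1$ and $c_s=p_s$. The summand of $\hat G_t(y)$ is thus the indicator of that event, and
\[
G(y)-w_t\le\hat G_t(y)\le G(y+\eta)+w_t .
\]
Substitute this into $\hat r_t$, and use $\alpha_0-\eta\le\hat\alpha\le\alpha_0$ and $\int_0^aG(y+\eta)\,dy\le\int_0^{a+\eta}G(y)\,dy$. The result is
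\begin{equation}
\label{eq:sandwich}
r(v_t,a)-\varepsilon_t\le\hat r_t(a)\le r(v_t,a+\eta)+\varepsilon_t\qquad\text{for all }a\in[0,u_t].
\end{equation}

We show by induction that $b_t\ge b_t^*:=b^*(v_t)$ in every round. This is clear in the opening phase and when $N_t=0$. In any other round, $b_s\ge b^*(v_s)\ge b_t^*$ for all $s\in S_t$, so $b_t^*\le u_t$. By \eqref{eq:sandwich} and the optimality of $b_t^*$ among all bids,
\[
\hat r_t(b_t^*)\ge r(v_t,b_t^*)-\varepsilon_t\ge\max_{[0,u_t]}\hat r_t-2\varepsilon_t .
\]
Thus $b_t\ge a_t\ge b_t^*$, which completes the induction. Applying \eqref{eq:sandwich} again,
\[
r(v_t,b_t)\ge\hat r_t(a_t)-\varepsilon_t\ge\hat r_t(b_t^*)-3\varepsilon_t\ge r(v_t,b_t^*)-4\varepsilon_t .
\]
So on $\mathcal E$, each round $t>n$ loses at most $4\varepsilon_t$. This includes the rounds with $N_t=0$, where $4\varepsilon_t\ge1$.

If $v_1,\dots,v_t$ are listed in decreasing order, the $k$th entry has at least $k$ entries greater than or equal to it. Since $N_t+1=|\{s\le t:v_s\ge v_t\}|$, exchangeability gives $\E(N_t+1)^{-1/2}\le\frac1t\sum_{k\le t}k^{-1/2}\le2/\sqrt t$. No round loses more than $2$, so
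\[
\Regret\le n+4\eta T+16\sqrt{TL}+2+2T\,\Prob(m>\eta/2).
\]
In case (2), $n=\eta=m=0$ and we are done. In case (1), the last term is at most
\[
2Te^{-B_1n\eta/2}\le2\exp\big(\log T-\tfrac{B_1}2\log^2T\big)\le2e^{1/(2B_1)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:knownG}]
In round $t$, let $\hat\alpha_t$ be the largest of $0$ and the numbers $x_s-c_s/b_s$, over $s<t$ with $b_s>0$. Bid the largest maximizer $b_t$ of $r(v_t,\cdot\,;\hat\alpha_t,G)$ on $[0,v_t]$.

Since $x_s-c_s/b_s=\alpha_0(1-d_s/b_s)^+$, we have $\hat\alpha_t=\alpha_0(1-m_t)$, where $m_t$ is the smallest of $1$ and the corresponding ratios $d_s/b_s$. For $b\in[0,v_t]$, it follows that $0\le r(v_t,b)-r(v_t,b;\hat\alpha_t,G)\le m_tv_t$. Hence $\ell(v_t,b_t)\le m_tv_t$.

If $b_t<v_t$, the right derivative of the objective at $b_t$ is nonpositive, so
\[
B_1(v_t-b_t)\le(v_t-b_t)g(b_t)\le(1-\hat\alpha_t)G(b_t)\le B_2b_t .
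\]
In all cases, then, $b_t\ge B_1v_t/(B_1+B_2)$. Put $\kappa=B_1^2/(B_1+B_2)$, and note that $\kappa\le B_1/2\le1/2$. For $y\in[0,1]$ we get $G(yb_t)\ge\kappa yv_t$.

Condition on all the values, and write $V_t=v_1+\dots+v_t$. Rounds with $b_s=0$ have $v_s=0$, so conditioning on the past one round at a time gives $\Prob(m_t>y)\le\prod_{s<t}(1-\kappa yv_s)\le e^{-\kappa yV_{t-1}}$ for $y\in[0,1]$. Integrating over $y$,
\[
\E m_t\le\min\Big\{1,\frac1{\kappa V_{t-1}}\Big\}\le\frac2{1+\kappa V_{t-1}}\le\frac2{\kappa(1+V_t)} .
\]
The conditional regret is therefore at most
\[
\frac2\kappa\sum_{t=1}^T\frac{v_t}{1+V_t}\le\frac2\kappa\int_0^{V_T}\frac{dz}{1+z}\le\frac2\kappa\log(1+T).\qedhere
\]
\end{proof}

\end{document}
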